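# Right-Hand-Side Decision-Dependent Uncertainty Is Equivalent to Binary Decisions in Two-Stage Robust Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two-stage robust optimization (RO) with decision-dependent uncertainty (DDU) is usually treated as lying outside the conventional RO framework. We show that its standard form does not. Suppose that the uncertainty set is a nonempty polytope with $r$ constraints in dimension $n$ and a fixed rational matrix. Suppose also that the decision moves its right-hand side, within known bounds, in $d$ directions other than translations. For a linear second stage, we construct in polynomial time a conventional problem that reproduces the worst-case cost of every decision exactly. It has a cube as its uncertainty set, fixed recourse, and $O(d\log\binom rn)$ additional binary here-and-now variables. The construction remains exact for convex second stages. Conversely, for $n\ge5$ and $r\ge n+18$, such an uncertainty set can force $\Omega(d\log\binom rn)$ continuous decisions to be binary, so the count has optimal order. Binary uncertain parameters are covered at the price of one strict inequality. We also characterize the sets that have DDU models of polynomial size. For ellipsoidal sets and decision-dependent matrices, examples show that no finite number of integer variables suffices in general.

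**Index Terms**—Column-and-constraint generation, decision-dependent uncertainty, exact reformulation, mixed-integer representability, robust optimization.

## I. INTRODUCTION

### A. Background

In two-stage robust optimization (RO), a here-and-now decision $x$ is fixed, an adversary picks a parameter $w$ from an uncertainty set, and a wait-and-see decision $y$ responds [1]. The conventional theory takes the set to be fixed. Under decision-dependent uncertainty (DDU), it is a set $W(x)$. For example, a reserve offer bounds later deployment requests, and an investment limits later failures.

Zhang *et al.* [2] studied the standard form $W(x)=\{w:Gw\le g+h(x)\}$ with a linear second stage. They observed that column-and-constraint generation (C&CG) [3] fails on it, because the vertices of $W(x)$ move with $x$, and they designed a Benders method instead. They left nonlinear second stages and discrete uncertain parameters for future work.

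Behind their paper lies a basic question, taken up again in [4]: what does decision dependence add to two-stage RO? We show that, in the standard form, it adds exactly what binary here-and-now variables add.

### B. Literature Review

The closest work falls into three classes.

*1) Methods That Keep the Dependence:* Static problems are handled by dualization, which gives a mixed-integer linear program when the influencing decisions are binary [5], [6]. Exact two-stage methods generate cuts that move with $x$. They include [2], the parametric C&CG of Zeng and Wang [7], and its extension to mixed-integer sets and recourse [8]. For continuous $x$, each cut carries the optimality conditions of an optimization problem over $W(x)$. The master problem of [2], for instance, gains $r$ binary variables per cut when $G$ has $r$ rows.

*2) Transformations That Remove the Dependence:* If $W(x)$ is given as an affine image of a fixed set, as with scaled boxes, substitution removes the dependence [9]–[11]. Zhang, Su, and Liu [4] write a general $W(x)$ as the image of a fixed set under the nearest-point map, which places a further optimization problem inside the model. Dualization in the manner of [12] also gives a fixed set, but it multiplies $h(x)$ by wait-and-see variables. Neither general transformation produces a linear problem with fixed recourse.

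*3) Complexity and Representability:* Poss *et al.* [13] classify robust problems with and without DDU by computational complexity. The resulting reductions preserve yes-or-no answers, and need not preserve the cost of each decision. Representability has been studied for mixed-integer convex programs [14] and bilevel programs [15]. It is known that a lower-level linear program can imitate a binary variable [16], and that one continuous upper-level variable already makes bilevel programming hard [17]. We know of no earlier exact polynomial-size reformulation of the general model of [2] as a conventional linear problem.

Several of our tools are classical. Vertices depend linearly on the right-hand side within regions of constant combinatorial type [18], [19]. Fixing one such region is the basis of configuration-constrained control [20], and counting the regions is the subject of [21]. We also use the linear encoding of Boolean circuits (see [22]), the midpoint argument of [14], and the decomposition of Frank and Tardos [23].

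### C. Contribution and Organization

Our results concern nonempty polytopes with a fixed rational matrix and a bounded decision-dependent right-hand side.

*1) Removing the Dependence:* Theorem 1 turns every such problem with a linear second stage into a conventional one of polynomial size. The construction uses only the uncertainty set, and it stays exact for any second-stage cost that is convex in $w$. Unmodified C&CG then applies, with a number of binary variables that does not grow during the run. Theorem 3 adds binary uncertain parameters, using one strict inequality.

*2) Measuring What the Dependence Can Express:* Theorem 2 gives the reverse transformation. It shows that our number of binary variables is optimal up to an absolute constant when $n\ge5$ and $r\ge n+18$. Theorem 4 characterizes the subsets of the unit cube that have linear DDU models of polynomial size.

Section II states the model. Section III gives the reformulation and its algorithmic consequences. Section IV treats optimality and scope, Section V gives applications, and Section VI concludes. The proofs are in the Appendix.

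*Notation:* $[k]=\{1,\dots,k\}$, and $\mathbf 1$ is the all-ones vector. $G_i$ is row $i$ of $G$, and $G_I$ consists of the rows in $I$. Signs take values in $\{-1,0,1\}$ and are applied entrywise. Logarithms have base 2. The infimum over an empty set is $+\infty$.

## II. PROBLEM FORMULATION

The problem of [2] can be written as

$$\min_{x\in X}\ f(x)+S(x),\qquad S(x)=\sup_{w\in W(x)}Q(x,w),\tag{1a}$$

$$W(x)=P(\theta(x)),\qquad P(\theta)=\{w\in\mathbb R^n:Gw\le\theta\},\qquad\theta(x)=g+h(x),\tag{1b}$$

$$Q(x,w)=\inf\{c^\top y:\ Ax+By+Cw\le b,\ y\ge0\},\tag{1c}$$

where $G$ has $r$ rows. The robust feasible region is $X_R=\{x\in X:S(x)<+\infty\}$. We call a problem *conventional* if its uncertainty set is fixed.

*Assumption 1:* 1) $X$ is nonempty, and $W(x)$ is nonempty and bounded for every $x\in X$. 2) $G$ and $g$ are rational. 3) We are given a rational matrix $H$ with independent columns and a rational number $R$ such that $h(x)\in\operatorname{range}H$ and $\|\theta(x)\|_\infty\le R$ for all $x\in X$.

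The identity matrix is always a valid choice of $H$. No convexity is required of $X$, $f$, or $h$. Part 1) implies that $G$ has rank $n$ and that every $P(\theta)$ is bounded.

Let $L$ be the encoding length of $(G,g,H,R)$, let $\Lambda=g+\operatorname{range}H$, and put

$$d=\operatorname{rank}[G\ \ H]-n,\qquad N=d\left\lceil\log\Big(3r\binom rn\Big)\right\rceil.\tag{2}$$

*Remark 1 (Dependence Rank):* Changing $\theta$ by a vector in $\operatorname{range}G$ only translates $P(\theta)$. The *dependence rank* $d$ counts the remaining directions. We always have $d\le r-n$ and $N=O(dr)$.

## III. SOLUTION METHOD

### A. Equivalent Transformation

A *basis* is a set $I$ of $n$ rows with $G_I$ nonsingular. Its basic solution and slacks are

$$w_I(\theta)=G_I^{-1}\theta_I,\qquad\ell_{I,i}(\theta)=\theta_i-G_iw_I(\theta).\tag{3}$$

Write $a\sim\theta$ if $\ell_{I,i}(a)$ and $\ell_{I,i}(\theta)$ have the same sign for all $I$ and $i$.

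The reformulation changes what each player chooses. Along with $x$, the decision maker names an *anchor* $a\in\Lambda$, ideally with $a\sim\theta(x)$. The adversary names a set of rows. The second stage must then either accept a $w$ with $G_iw\ge\theta_i(x)$ on those rows, or prove that they cannot all be tight at a point of $P(a)$.

*1) A Switched System:* Fix $\varepsilon>0$. Take binary switches $z_{ji\sigma}$ for $j\in[d]$, $i\in[r]$, $\sigma\in\{-1,0,1\}$, and $\xi_i$ for $i\in[r]$. Consider the following system in $\pi=(t,p^0,\dots,p^d)$, where $a$ abbreviates $g+Ht$:

$$a_i-G_ip^j=\sigma\varepsilon^j\quad\text{whenever }z_{ji\sigma}=1,\tag{4a}$$

$$Gp^0\le a,\tag{4b}$$

$$G_ip^0\ge a_i\quad\text{whenever }\xi_i=1.\tag{4c}$$

List all $6dr+2r$ possible inequalities as $D\pi\le e$, with each equation written as two inequalities. Let $s(z,\xi)$ indicate which of them are active. Every entry of $s(z,\xi)$ is the constant 1, an entry of $z$, or an entry of $\xi$. Thus $s$ is affine and is also defined for fractional $\xi$.

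*2) The Conventional Problem:* Fix $M>0$. The new here-and-now variables range over

$$Z=\{z\in\{0,1\}^{3dr}:\ D\pi\le e+M(\mathbf1-s(z,0))\text{ for some }\pi\}.\tag{5}$$

Let $V(\theta,z,\xi)$ be the set of $w$ for which some $\lambda$ satisfies

$$Gw-(e^\top\lambda)\mathbf1\ge\theta-M(\mathbf1-\xi),\qquad D^\top\lambda=0,\qquad0\le\lambda\le Ms(z,\xi).\tag{6}$$

The reformulation is

$$\min_{x\in X,\ z\in Z}f(x)+\hat S(x,z),\qquad\hat S(x,z)=\sup_{\xi\in[0,1]^r}\ \inf_{w\in V(\theta(x),z,\xi)}Q(x,w).\tag{7}$$

Its uncertainty set is the cube. With (1c), its second stage is a linear program in $(y,w,\lambda)$ with a constant matrix and constant costs. The quantities $x$, $\theta(x)$, $z$, and $\xi$ enter only its right-hand side, and they do so affinely. Only $O((d+1)r)$ variables and constraints have been added.

**Theorem 1:** Let Assumption 1 hold. Let $Q$ be given by (1c), or let it be any extended-real function whose sublevel sets in $w$ are convex.

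a) For all $\varepsilon,M>0$, $x\in X$, and $z\in Z$, we have $\hat S(x,z)\ge S(x)$.

b) One can compute $\varepsilon$ and $M$ in time polynomial in $L$ such that
$$S(x)=\min_{z\in Z}\hat S(x,z)\qquad\text{for every }x\in X.$$
The minimizer $z$ can be chosen to depend only on $\theta(x)$, and not on $Q$.

c) The $3dr$ binary variables can be replaced by $N$ binary variables, together with polynomially many continuous here-and-now variables and linear constraints, without affecting a) or b).

In particular, (1) and (7) have the same robust feasible decisions, optimal value, and optimal decisions $x$.

*Remark 2 (Wrong Anchors Are Safe):* The condition $a\sim\theta(x)$ involves exponentially many signs, and (7) never imposes it. By part a), a wrong anchor can only overstate the cost. The same holds for badly chosen constants. For example, let $W(x)=\{w:0\le w\le x_1,\ w\le x_2\}$ and $Q=w$. An anchor with $0<a_1<a_2$ gives $\hat S=x_1$, and one with $0<a_2<a_1$ gives $\hat S=x_2$. Their minimum is $S(x)$.

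### B. Decomposition With a Fixed Number of Binary Variables

Take the constants of Theorem 1-b). For $\mathcal S\subseteq\{0,1\}^r$, the usual C&CG master problem for (7) is

$$\min\{f(x)+\alpha:\ x\in X,\ z\in Z,\ \ w^\xi\in V(\theta(x),z,\xi),\ \ Q(x,w^\xi)\le\alpha\ \ \forall\xi\in\mathcal S\}.\tag{8}$$

**Algorithm 1** (the method of [3], applied to (7))

1. Set $\mathcal S=\{0\}$.
2. Solve (8) to obtain $(x,z,\alpha)$.
3. Find $\xi\in\{0,1\}^r$ that maximizes the inner infimum in (7).
4. If this value is at most $\alpha$, return $x$. Otherwise add $\xi$ to $\mathcal S$ and go to step 2.

**Corollary 1:** Consider problem (1) under Assumption 1.

a) If each master problem attains its optimum, Algorithm 1 returns an optimal decision within $2^r$ iterations. Every master problem has $N$ integer variables besides those in $X$.

b) Any finite family of robust constraints "$\varphi_k(x,\alpha)+u_k^\top w\le0$ for all $w\in W(x)$", with rational $u_k$ and rational affine $\varphi_k$, has an exact formulation with $N$ binary variables in total. The formulation is linear in $x$, $\alpha$, $\theta(x)$, and the auxiliary variables. Its size is polynomial in $L$ and the encoding length of the family.

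Part b) applies to the cuts of [2]. It replaces $r$ binary variables per cut by $N$ binary variables shared by all cuts.

## IV. OPTIMALITY AND SCOPE OF THE REFORMULATION

### A. The Reverse Transformation

A set has a *mixed-integer convex formulation with $k$ integer variables* if it is the projection of those points of a convex set at which $k$ designated coordinates are integers. Consider a conventional problem with convex constraints, a continuous second stage, and $k$ integer here-and-now variables. It gives such a formulation of its robust feasible region, because intersections and projections preserve convexity.

**Theorem 2:** Let $n\ge5$, $r\ge n+18$, and $1\le d\le r-n$. In time polynomial in $r$, one can construct an instance of (1) that satisfies Assumption 1, has these values of $n$ and $r$, has linear $h$ and dependence rank at most $d$, and for which

$$X=[0,1]^{N'},\qquad X_R=\{0,1\}^{N'},\qquad N'\ge\frac d{144}\log\binom rn.$$

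Every mixed-integer convex formulation of this $X_R$, of any size, has at least $N'$ integer variables.

In this range, $N\le3d\log\binom rn$. Hence the worst-case number of integer variables needed to remove the dependence is

$$\Theta\Big(d\log\binom rn\Big).$$

Theorem 2 also removes binary here-and-now variables from any conventional problem. Relax them to $[0,1]$, take the product of the two uncertainty sets, and combine the two second stages. Choosing $n=d=r/2$ shows that $O(\sqrt k)$ added uncertainty constraints can replace $k$ binary variables.

*Remark 3 (Other Forms of Dependence):* Let $X=[0,1]^2$, and let the second stage require $w\le x_2$. Take either the ellipsoidal set $\{w:w^2\le x_1\}$ or the set $\{w\ge0:(1+x_1)w\le x_1\}$, whose matrix depends on $x$. Then $X_R=\{x\in X:x_2\ge\phi(x_1)\}$, where $\phi(x_1)$ is $\sqrt{x_1}$ or $x_1/(1+x_1)$. Both functions are strictly concave, so the midpoint of any two distinct points of the graph is infeasible. By Lemma 5 in the Appendix, no finite number of integer variables suffices.

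### B. Binary Uncertain Parameters

Let $J\subseteq[n]$. Suppose that the bounds $0\le w_j\le1$, $j\in J$, are among the rows of (1b), with zero rows in $H$. Put

$$W^J(x)=\{w\in W(x):w_J\in\{0,1\}^J\},\qquad S^J(x)=\sup_{w\in W^J(x)}Q(x,w).$$

The adversary now chooses $(\xi,\eta,v)\in[0,1]^r\times[0,1]^r\times[0,1]^J$. We use two switched systems and a constant $\delta_0>0$.

- System 1 consists of (4a)–(4c) and $p^0_J=v$.
- System 2 consists of (4a), $p^0_J=v$, and $G_ip^0\ge a_i+\delta_0$ whenever $\eta_i=1$.

Here $p^0_j=v_j$ is expressed by the permanent rows $0\le p_j^0\le1$, the row $p^0_j\ge1$ with switch $v_j$, and the row $p^0_j\le0$ with switch $1-v_j$. Let $(D_k,e_k,s_k)$ describe System $k$. Define $V^J(\theta,z,\delta,\xi,\eta,v)$ as the set of $w$ for which the following linear system is solvable:

$$\begin{aligned}&D_k^\top\lambda_k=0,\qquad0\le\lambda_k\le Ms_k,\qquad\tau_k=-e_k^\top\lambda_k\qquad(k=1,2),\\&Gw+\tau_1\mathbf1\ge\theta-M(\mathbf1-\xi),\qquad|w_j-v_j|\le\tau_1\quad(j\in J),\\&Gw'+\tau_2\mathbf1\ge\theta+\delta\mathbf1-M(\mathbf1-\eta),\qquad w'_J=v.\end{aligned}\tag{9}$$

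**Theorem 3:** In this setting, let Assumption 1 hold, let $W^J(x)\ne\emptyset$ for all $x\in X$, and let $Q$ be as in Theorem 1. One can compute $\varepsilon$, $\delta_0$, and $M$ in time polynomial in $L$ such that, for every $x\in X$,

$$S^J(x)=\min_{z\in Z,\ 0<\delta\le1}\ \ \sup_{(\xi,\eta,v)\in[0,1]^{2r+|J|}}\ \ \inf_{w\in V^J(\theta(x),z,\delta,\xi,\eta,v)}Q(x,w).$$

Again, $N$ binary variables suffice.

*Remark 4 (A Strict Inequality Is Necessary):* Let $X=[0,1]$ and $W^J(x)=\{w\in\{0,1\}:w\le x\}$, and let the second stage require $w\le0$. Then $X_R=[0,1)$. A conventional linear problem with binary variables and only weak inequalities represents a finite union of polyhedra, which is closed.

### C. Modeling Capability

Theorems 1 and 2 lead to an exact description of what (1) can model compactly. A language is in $\Sigma_2^p/\mathrm{poly}$ if membership of an input $o$ can be written as $\exists\beta\,\forall\gamma:\mathcal C(o,\beta,\gamma)=1$, where $\beta$ and $\gamma$ are bit strings and $\mathcal C$ is a polynomial-size circuit depending only on the length of $o$.

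**Theorem 4:** For sets $F_k\subseteq[0,1]^k$, $k=1,2,\dots$, the following are equivalent.

a) Each $F_k$ is a coordinate projection of $X_R$ for a rational instance of (1) that satisfies Assumption 1, has a polytope $X$ and a linear $h$, and has encoding length polynomial in $k$.

b) Each $F_k$ is a finite union of rational polytopes whose vertices have encoding length polynomial in $k$, and the language of rational points of $\bigcup_kF_k$ is in $\Sigma_2^p/\mathrm{poly}$.

Condition b) allows exponentially many polytopes, each with exponentially many vertices and facets.

## V. APPLICATIONS

### A. Application 1: Reserve Provision With an Energy Budget

Let $x_i\ge0$ be the bounded capacity offered in period $i\in[n]$. Requests satisfy $0\le w_i\le x_i$ and $\sum_iw_i\le\Gamma$, where $\Gamma>0$. The budget prevents the usual rescaling of a fixed box. Here $r=2n+1$ and $d=n$, so $N=O(n^2)$. For $n=24$, we get $N=1296$ for any number of cuts, whereas the master problem of [2] uses 49 binary variables per cut.

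### B. Application 2: Conic Redispatch

Suppose that the second stage has convex quadratic costs or second-order cone constraints, with $w$ entering the right-hand side. Then $Q(x,\cdot)$ is convex, and Theorem 1 applies with the same $D$, $e$, and $M$. Neither strong duality nor complete recourse is needed.

### C. Application 3: Multi-Stage Operation

Suppose that each stage has its own uncertainty set, which depends only on the initial decision $x$ and satisfies Assumption 1. Let the stage costs be nonnegative. For fixed $x$, let the costs and constraints be jointly convex in the uncertain parameters and the continuous adaptive decisions. Then all cost-to-go functions are convex.

Apply (6) at every stage, with all switches chosen initially. By backward induction, Theorem 1-a) bounds every cost-to-go function from above. The switches of Theorem 1-b) make all these bounds exact, because they do not depend on $Q$ and hence do not depend on the state. No adaptive integer variable is introduced.

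### D. Application 4: Network Hardening With Discrete Failures

Let $w\in\{0,1\}^n$ indicate failed links. Impose a weighted failure budget $\sum_i\rho_iw_i\le\Gamma(x)$, where $\Gamma(x)$ is a bounded nonnegative function of continuous investments. Unlike in the case study of [2], relaxing $w$ can change the answer. Theorem 3 gives an exact reformulation with $d\le1$ and $N=O(n)$.

## VI. CONCLUSIONS

For polytopes with a fixed rational matrix and a bounded right-hand side, decision dependence and binary here-and-now variables are interchangeable in two-stage robust linear optimization. Both transformations have polynomial size. For $n\ge5$ and $r\ge n+18$, the worst-case rate of exchange is $\Theta(d\log\binom rn)$.

These results concern exact formulations. They do not give a polynomial-time solution method, and we have not tested them numerically. The constants $M$ and $1/\varepsilon$ have polynomially many bits but can be exponentially large. Integer second stages are not covered. Finding well-conditioned versions for structured uncertainty sets is a natural next step.

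## APPENDIX

We call a rational object *short* if its encoding length is bounded by a fixed polynomial in the input length. The following standard facts are used.

**(F1)** A feasible rational linear system has a short solution, and a finite optimal value of a rational linear program is short. A polyhedron is described by short inequalities if and only if it is generated by short points and rays [24, Ch. 10].

**(F2)** A polynomial-time function of binary variables can be imposed by polynomially many linear constraints on continuous variables. Write the function as a circuit of NAND gates. For a gate with inputs $o',o''$ and output $o$, impose $o\ge1-o'$, $o\ge1-o''$, $o\le2-o'-o''$, and $o\le1$.

We first prove five lemmas. For $J\subseteq[n]$, possibly empty, write $P_v(\theta)=\{w\in P(\theta):w_J=v\}$.

**Lemma 1:** Let $P_v(a)\ne\emptyset$, and let $\mathcal E$ be the family of tight sets $\{i:G_ip=a_i\}$ of points $p\in P_v(a)$. For each $E\in\mathcal E$, let $w(E)$ satisfy $w(E)_J=v$ and $G_Ew(E)\ge\theta_E$. Then $P_v(\theta)\subseteq\operatorname{conv}\{w(E):E\in\mathcal E\}$.

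*Proof:* Given $u\in\mathbb R^n$, maximize $u^\top p$ over the polytope $P_v(a)$. Let $E$ be the tight set of a maximizer. By duality, there is $\mu\ge0$ such that $u-G_E^\top\mu$ is supported on $J$. Thus, for $w\in P_v(\theta)$,
$$u^\top(w-w(E))=\mu^\top G_E(w-w(E))\le0.$$
No hyperplane strictly separates $w$ from the finitely many points $w(E)$, which proves the claim. ∎

**Lemma 2:** If $a\sim\theta$, then for every $p\in\mathbb R^n$ there is $p'$ with $\operatorname{sign}(\theta-Gp')=\operatorname{sign}(a-Gp)$.

*Proof:* Put $\sigma=\operatorname{sign}(a-Gp)$. Consider the polyhedron of all $w$ for which each $(a-Gw)_i$ is zero or has sign $\sigma_i$. It is pointed because $G$ has rank $n$. Hence $p=\sum_I\mu_Iw_I(a)+\rho$, where the $w_I(a)$ are vertices of this polyhedron, the $\mu_I$ are convex weights, and $\rho$ is a recession direction. Each term on the right of
$$(a-Gp)_i=\sum_I\mu_I\ell_{I,i}(a)+(-G_i\rho)$$
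is zero or has sign $\sigma_i$. Put $p'=\sum_I\mu_Iw_I(\theta)+\rho$. In the corresponding expression for $(\theta-Gp')_i$, every term keeps its sign. ∎

**Lemma 3:** There is $\varepsilon=2^{-\operatorname{poly}(L)}$ with the following property. For each $\theta\in\Lambda$, there are slack functions $\ell_1,\dots,\ell_d$ from (3) and signs $\sigma_1,\dots,\sigma_d$ such that the system
$$a\in\Lambda,\qquad\ell_j(a)=\sigma_j\varepsilon^j\quad(j\in[d])$$
is solvable and every solution satisfies $a\sim\theta$.

*Proof:* The common kernel of the slack functions is $\operatorname{range}G$. Their linear parts on $\Lambda$ therefore span a space of dimension $d$.

Start with $\Lambda_d=\Lambda$ and $\theta^d=\theta$, and proceed for $j=d,\dots,1$. Some slack function is nonconstant on $\Lambda_j$, since only $d-j$ equations have been imposed. Among the points of $\Lambda_j$ at which such a function vanishes, let $\theta^{j-1}$ be one closest to $\theta^j$ in Euclidean distance. Let $\ell_j$ be a corresponding function, and put
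$$\Lambda_{j-1}=\Lambda_j\cap\{\ell_j=0\},\qquad\sigma_j=\operatorname{sign}\ell_j(\theta^j).$$
Every slack function $\ell$ satisfies
$$\ell(\theta^{j-1})\ne0\quad\Longrightarrow\quad\operatorname{sign}\ell(\theta^j)=\operatorname{sign}\ell(\theta^{j-1}).\tag{10}$$
Otherwise $\ell$ would be nonconstant on the segment between the two points and would have a zero closer to $\theta^j$.

If $\sigma_j=0$, then $\theta^{j-1}=\theta^j$. Suppose that $\sigma_j\ne0$, and consider a slack function that is nonconstant on $\Lambda_j$ and vanishes at $\theta^{j-1}$. Its zero set in $\Lambda_j$ is a hyperplane whose nearest point to $\theta^j$ is $\theta^{j-1}$. This hyperplane is orthogonal to $\theta^j-\theta^{j-1}$, so it equals $\Lambda_{j-1}$. Consequently $\sigma_{j-1}\ne0$ if $j>1$. There is thus an index $j^*\ge0$ such that $\sigma_j\ne0$ exactly for $1\le j\le j^*$, and $\theta^{j^*}=\theta$.

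The linear parts of $\ell_1,\dots,\ell_d$ on $\Lambda$ are independent. The stated system is therefore solvable, and each solution $a$ lies in $\Lambda_{j^*}$. Put $\ell_0\equiv1$ and $\sigma_0=1$. On $\Lambda$, every slack function has a unique expansion $\ell=\sum_{j=0}^d\gamma_j\ell_j$, and the $\gamma_j$ are short. We can thus fix $\varepsilon=2^{-\operatorname{poly}(L)}$ so that $\varepsilon\sum_l|\gamma_l|<|\gamma_j|$ for every nonzero coefficient $\gamma_j$ of every possible expansion.

If $\gamma_0=\dots=\gamma_{j^*}=0$, then $\ell(a)=\ell(\theta)=0$. Otherwise, let $j\le j^*$ be the first index with $\gamma_j\ne0$. Then $\ell(\theta^j)=\gamma_j\ell_j(\theta^j)$ has the sign of $\gamma_j\sigma_j\ne0$. By (10), so does $\ell(\theta)$. By the choice of $\varepsilon$, so does $\ell(a)=\sum_{l\ge j}\gamma_l\sigma_l\varepsilon^l$. ∎

If $\ell_j=\ell_{I_j,i_j}$, set $z_{ji0}=1$ for $i\in I_j$, set $z_{ji_j\sigma_j}=1$, and set all other switches to zero. Call this vector $z(\theta)$. With it, (4a) says exactly that $p^j=w_{I_j}(a)$ and $\ell_j(a)=\sigma_j\varepsilon^j$ for all $j\in[d]$.

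**Lemma 4:** Let $D\pi\le e$ be a switched system with a binary switch vector $s$. Consider the vectors $\lambda$ with $D^\top\lambda=0$ and $0\le\lambda\le Ms$.

a) If the active rows are feasible, every such $\lambda$ has $-e^\top\lambda\le0$.

b) Suppose that $D$, $e$, and $M_0>0$ are short. If the active rows are infeasible, some such $\lambda$ has $-e^\top\lambda=M_0$, provided that $M$ exceeds a bound $2^{\operatorname{poly}(L)}$ independent of $s$.

*Proof:* A feasible $\pi$ gives $e^\top\lambda\ge\lambda^\top D\pi=0$. Part b) follows from Farkas' lemma and (F1). ∎

**Lemma 5** (midpoint argument [14])**:** Suppose that $F$ contains more than $2^k$ points whose pairwise midpoints lie outside $F$. Then $F$ has no mixed-integer convex formulation with $k$ integer variables.

*Proof:* Two of the points would have lifts whose integer coordinates agree modulo 2. The midpoint of these lifts would be feasible. ∎

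**Proof of Theorem 1.** Fix $x\in X$ and write $\theta=\theta(x)$.

*Assertion a):* Since $z\in Z$, the system (4a)–(4b) has a solution. Its anchor $a$ satisfies $P(a)\ne\emptyset$. Let $E$ be the tight set of a point $p\in P(a)$, and let $\xi$ be its indicator vector. Taking $p^0=p$ shows that (4) is feasible. By Lemma 4-a) and (6), every $w\in V(\theta,z,\xi)$ satisfies $G_Ew\ge\theta_E$.

For any real $\alpha>\hat S(x,z)$, we can therefore choose points $w(E)$ with $G_Ew(E)\ge\theta_E$ and $Q(x,w(E))\le\alpha$. By Lemma 1 with $J=\emptyset$, their convex hull contains $W(x)$. Hence $S(x)\le\alpha$.

*Assertion b):* Take $\varepsilon$ from Lemma 3 and $z=z(\theta)$. The system (4a) is solvable, and all its anchors satisfy $a\sim\theta$. Lemma 2 gives $P(a)\ne\emptyset$. Thus (4a)–(4b) has a short solution, and $z\in Z$ once $M\ge2^{\operatorname{poly}(L)}$.

The vertices of $P(\theta)$ have the form $w_I(\theta)$, and $\|\theta\|_\infty\le R$. So there is $M_0=2^{\operatorname{poly}(L)}\ge1$, independent of $x$, with $\theta-Gw\le M_0\mathbf1$ on $P(\theta)$. Take $M\ge M_0$, large enough also for Lemma 4-b). All these bounds come from fixed polynomials, so $M$ is computable in polynomial time.

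Let $\xi$ be binary. If (4) is feasible, Lemma 2 applied to $p^0$ gives $w\in P(\theta)$ that is tight on the support of $\xi$. This $w$ satisfies (6) with $\lambda=0$. If (4) is infeasible, choose $\lambda$ with $-e^\top\lambda=M_0$. Then every $w\in P(\theta)$ satisfies (6).

Thus $V(\theta,z,\xi)$ meets $W(x)$ for every binary $\xi$. Since (6) is linear in $(\xi,w,\lambda)$, convex combinations give the same conclusion on the whole cube. Hence $\hat S(x,z)\le S(x)$.

*Assertion c):* Number the $3r\binom rn$ triples $(I,i,\sigma)$ with $|I|=n$ lexicographically. A triple can be recovered from its number in polynomial time. For each $j\in[d]$, encode one number by $\lceil\log(3r\binom rn)\rceil$ binary variables, and use (F2) to produce the corresponding switches. Unused numbers produce zero switches. Together with (5), this describes a subset of $Z$ that contains every $z(\theta(x))$. ∎

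**Proof of Corollary 1.** *Assertion a):* Problem (8) relaxes (7), so $f(x)+\alpha$ is at most the optimal value of (1). The proof of Theorem 1-a) uses only binary $\xi$. At termination it therefore gives $S(x)\le\alpha$, and $x$ is optimal. Every other iteration adds a new vertex of the cube to $\mathcal S$. The count of integer variables follows from Theorem 1-c).

*Assertion b):* From $z\in Z$, one can compute in polynomial time an anchor $a$ satisfying (4a)–(4b). One can also compute a basis $I$ with $w_I(a)\in P(a)$ and $u_k=G_I^\top\mu$ for some $\mu\ge0$. By (F2), the indicator vector $\xi^k$ of $I$ needs no further integer variables. Impose
$$Gw^k\ge\theta(x)-M(\mathbf1-\xi^k),\qquad\varphi_k(x,\alpha)+u_k^\top w^k\le0.$$
Every $w\in W(x)$ then satisfies $u_k^\top w\le\mu^\top\theta_I(x)\le u_k^\top w^k$, so the robust constraint holds. Conversely, if the robust constraints hold, take $z=z(\theta(x))$ and $w^k=w_I(\theta(x))$. This point lies in $W(x)$ because $a\sim\theta(x)$. ∎

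**Proof of Theorem 2.**

*Step 1 (digits):* A *$k$-digit* is a polytope with $k\ge3$ vertices labeled $0,\dots,k-1$. It carries affine functions $\nu$ and $\psi_0,\dots,\psi_{k-1}$ whose values at vertex $t'$ are $\nu=t'$ and $\psi_t=(t-t')^2$. We use either the polygon $\operatorname{conv}\{(t,t^2):t=0,\dots,k-1\}$ or a simplex of dimension $k-1$. Both have $k$ facets. The inequality $|\nu-t|\le\psi_t$ holds at the vertices, and hence on the whole digit.

*Step 2 (the instance):* Fix integers $d',m\ge1$ and $k=2^\kappa\ge4$, and put $K=k^m$ and $k_0=\max\{d',3\}$. The decision has entries $x_{jil}\in[0,1]$ for $0\le j<d'$, $i\in[m]$, and $l\in[\kappa]$. The uncertain vector consists of a point $u^0$ in a polygonal $k_0$-digit, points $u^1,\dots,u^m$ in $k$-digits, and a number $\zeta\in[0,K]$. Define
$$\beta_j(x)=\sum_{i,l}k^{i-1}2^{l-1}x_{jil},\qquad\omega(u)=\sum_{i=1}^mk^{i-1}\nu(u^i).$$
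Both take values in $[0,K-1]$. The remaining constraints of $W(x)$ are
$$|\omega(u)-\beta_j(x)|\le\tfrac12+\zeta+K\psi_j(u^0)\qquad(0\le j<d').\tag{11}$$
This set is bounded, and taking $\zeta=K$ shows that it is nonempty. Its dependence rank is at most $d'$.

Let $\operatorname{bit}_l(t)$ be the coefficient of $2^{l-1}$ in the binary expansion of $t$. The second stage has zero cost and requires, for all $j,i,l$ and $0\le t<k$,
$$0\le y_i\le\psi_t(u^i),\qquad|x_{jil}-\operatorname{bit}_l(t)|\le2\zeta+2K\Big(\psi_j(u^0)+\psi_t(u^i)+\sum_{i'\ne i}y_{i'}\Big).\tag{12}$$

*Step 3 (the feasible region):* Let $x\in X_R$ and fix $j$. Let $t_1,\dots,t_m$ be the base-$k$ digits of an integer nearest to $\beta_j(x)$. Place $u^0$ at vertex $j$, place each $u^i$ at vertex $t_i$, and set $\zeta=0$. Then (11) holds for index $j$. It holds for every other index $j'$ because $\psi_{j'}(u^0)\ge1$. Now (12) forces $y=0$ and $x_{jil}=\operatorname{bit}_l(t_i)$. So $x$ is binary.

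Conversely, let $x$ be binary and take any point of $W(x)$. Set $y_i=\min_t\psi_t(u^i)$, attained at $t_i$. The second inequality in (12) needs checking only when $x_{jil}\ne\operatorname{bit}_l(t)$. Let $\bar\omega$ be the integer with digit $t$ in position $i$ and digit $t_{i'}$ in every other position $i'$. It differs from the integer $\beta_j(x)$. By Step 1 and (11),
$$1\le|\bar\omega-\omega(u)|+|\omega(u)-\beta_j(x)|\le K\Big(\psi_t(u^i)+\sum_{i'\ne i}y_{i'}\Big)+\tfrac12+\zeta+K\psi_j(u^0).$$
This is (12). Hence $X_R=\{0,1\}^{N'}$ with $N'=d'm\kappa$, and Lemma 5 gives the lower bound on integer variables.

*Step 4 (the parameters):* Put $\rho=r-n$ and $q=\min\{n,\rho\}$. Choose
$$d'=\min\{d,\lfloor\rho/6\rfloor\}\ge d/8,\qquad m=\lfloor q/5\rfloor\ge q/9.$$
Let $k$ be the least power of two with $k\ge\max\{4,r/q\}$. Then $k\le2r/q$ and $k_0+2d'\le\rho/2$. The instance has $r'=mk+k_0+2d'+2$ rows. Denote its dimension by $n'$.

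If $n\le\rho$, use polygons for $u^1,\dots,u^m$. Then $n'=2m+3\le n$ and
$$r'-n'+1=k_0+2d'+m(k-2)\le\rho/2+2\rho/5\le\rho.$$
If $\rho<n$, use simplices. Then $m\ge3$, so $n'=m(k-1)+3\le mk\le2r/5\le n$, and
$$r'-n'+1=k_0+2d'+m\le\rho.$$
In both cases, taking the product with a simplex of dimension $n-n'$ and repeating rows gives exactly $n$ parameters and $r$ rows. Finally,
$$\log\binom rn=\log\binom rq\le q\log(4r/q)\le2q\kappa\le18m\kappa.$$
Thus $N'\ge\frac d{144}\log\binom rn$. All data have size polynomial in $r$. ∎

**Proof of Theorem 3.** Take $\varepsilon$ from Lemma 3. For each binary $z$ for which (4a) is feasible, fix a short solution with anchor $a(z)$. For each binary $v$ with $P_v(a(z))=\emptyset$, the number
$$\tau^*=\min\{\tau:\ Gp\le a(z)+\tau\mathbf1,\ p_J=v\}\tag{13}$$
is positive and short. Choose $\delta_0=2^{-\operatorname{poly}(L)}$ below all these numbers. Fix $x$ and write $\theta=\theta(x)$.

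*Every choice gives an upper bound:* Let $z\in Z$ and $\delta>0$, and put $a=a(z)$. Suppose that the supremum in the theorem is below a real number $\alpha$.

First let $P_v(a)=\emptyset$. An optimal dual solution of (13) is a vector $\mu\ge0$ with $\mathbf1^\top\mu=1$ and $G^\top\mu$ supported on $J$. By complementary slackness, an optimal $p$ satisfies $G_ip=a_i+\tau^*$ on the support of $\mu$. Let $\eta$ indicate this support. System 2 is then feasible, so Lemma 4-a) gives $\tau_2\le0$. Since (9) is solvable in the scenario $(0,\eta,v)$, some $w'$ satisfies $w'_J=v$ and $\mu^\top Gw'\ge\mu^\top\theta+\delta$. The value of $\mu^\top Gw$ is the same for all $w$ with $w_J=v$. Hence $P_v(\theta)=\emptyset$.

Now let $P_v(\theta)\ne\emptyset$, so that $P_v(a)\ne\emptyset$. Let $\xi$ indicate the tight set $E$ of a point of $P_v(a)$. System 1 is feasible, so $\tau_1\le0$. The scenario $(\xi,0,v)$ therefore supplies $w(E)$ with $w(E)_J=v$, $G_Ew(E)\ge\theta_E$, and $Q(x,w(E))\le\alpha$. Lemma 1 gives $Q(x,\cdot)\le\alpha$ on $P_v(\theta)$. Thus $S^J(x)\le\alpha$.

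*Some choice gives equality:* Take $z=z(\theta)$, which lies in $Z$ as before, and consider a binary scenario $(\xi,\eta,v)$. The transfer in Lemma 2 preserves the condition $p_J=v$, because tight bound rows remain tight.

If System 1 is feasible, Lemma 2 gives $w\in P_v(\theta)$ tight on the support of $\xi$, and we take $\lambda_1=0$. Otherwise, take any $w\in W^J(x)$ and use Lemma 4-b) to obtain $\tau_1=M_0$.

If System 2 is feasible, Lemma 2 gives $w'$ with $w'_J=v$ and $G_iw'>\theta_i$ on the support of $\eta$. There are finitely many binary scenarios, so one $\delta\in(0,1]$ lies below all these margins. The polyhedron
$$\{w':\ w'_J=v,\ G_iw'\ge\theta_i+\delta\text{ whenever }\eta_i=1\}$$
is then nonempty. Its right-hand sides are bounded in absolute value by $R+1$. Cramer's rule, applied to the equations of a minimal face, gives a point of norm at most $2^{\operatorname{poly}(L)}$. This point satisfies the last line of (9) with $\lambda_2=0$, once $M\ge2^{\operatorname{poly}(L)}$. If System 2 is infeasible, extend $v$ by zeros to obtain $w'$, and use Lemma 4-b) to make $\tau_2=R+1+\max_i\|G_i\|_1$.

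So (9) has a solution with $w\in W^J(x)$ in every binary scenario. By linearity, it has one with $w\in\operatorname{conv}W^J(x)$ in every scenario of the cube. On this convex hull, $Q(x,\cdot)\le S^J(x)$. The reduction to $N$ binary variables is that of Theorem 1-c). ∎

**Proof of Theorem 4.**

*a) implies b):* By Theorem 1, $X_R$ is the union over $z\in Z$ of the polytopes on which the second stage of (7) is feasible for every binary $\xi$. By (F1), each is described by short inequalities. These polytopes and their projections therefore have short vertices. A rational point lies in $F_k$ exactly when there are a short lift $x\in X$ and a vector $z\in Z$ such that the second-stage linear program is feasible for all binary $\xi$. This is a $\Sigma_2^p$ condition with the instance as advice.

*b) implies a):* By (F1), there is an integer $\Gamma=2^{\operatorname{poly}(k)}\ge3$ such that all the polytopes forming $F_k$ are described by inequalities $u^\top(1,x)\ge0$ with $u$ integral and $\|u\|_1\le\Gamma-1$.

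The theorem of Frank and Tardos [23] writes any nonzero rational vector in $\mathbb R^{k+1}$ as $\sum_j\mu_jv_j$, using at most $k+1$ nonzero integer vectors. Here $\mu_j>0$, $\|v_j\|_\infty\le2^{(k+1)^2}\Gamma^{k+1}$, and $\mu_{j-1}\ge\Gamma\|v_j\|_\infty\mu_j$ for $j\ge2$.

Let $v=(v_1,\dots,v_{k+1})$ be any tuple of integer vectors within this norm bound, with zero vectors allowed. Define $K(v)$ as the set of $x\in[0,1]^k$ for which
$$(1,x)=\sum_j\mu_jv_j,\qquad0\le\mu_j\le2,\qquad\mu_{j-1}\ge\Gamma\max\{1,\|v_j\|_\infty\}\mu_j\quad(j\ge2)\tag{14}$$
is solvable. Let $K^\circ(v)$ be the subset obtained with all $\mu_j>0$. If it is nonempty, it is dense in $K(v)$.

Every rational $x\in[0,1]^k$ lies in some $K^\circ(v)$. Indeed, pad the decomposition of $(1,x)$ with zero vectors and small positive weights. The bound $\mu_1\le2$ follows from $1\ge\mu_1(1-1/(\Gamma-1))$.

For positive $\mu$ and each of the vectors $u$ above,
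$$\sum_{l>j}\mu_l|u^\top v_l|\le(\Gamma-1)\mu_j\sum_{l>j}\Gamma^{j-l}<\mu_j.$$
Thus, throughout $K^\circ(v)$, the sign of $u^\top(1,x)$ is that of the first nonzero integer $u^\top v_j$, or zero if there is none. Call $v$ *good* if $K^\circ(v)$ meets $F_k$. In that case $K(v)\subseteq F_k$. The union of $K(v)$ over the finitely many good tuples is closed and contains the rational points of $F_k$. It therefore equals $F_k$.

To test whether $v$ is good, find a point of $K^\circ(v)$ by linear programming, if there is one, and test its membership in $F_k$. By b), goodness has the form $\exists\beta\,\forall\gamma:\mathcal C(v,\beta,\gamma)=1$ for a circuit of polynomial size.

Make $\beta$ and the bits of $v$ binary here-and-now variables. By (F2), the bits of $\max\{1,\|v_j\|_\infty\}$ are also available. The products in (14) are then sums of products of a bit and a bounded variable, which can be linearized exactly. Let $\gamma$ range over a cube, and impose the gates of $\mathcal C$ in the second stage with the output fixed to 1. By convexity, feasibility on the cube is equivalent to feasibility at its vertices.

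This is a conventional problem of polynomial size whose robust feasible region projects onto $F_k$. Move its linear constraints into the second stage, so that the here-and-now variables range over a box. Then remove the binary restrictions by Theorem 2, as described in Section IV-A. The resulting instance satisfies a). ∎
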